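# A Phase Transition in Multiscale Inference for Noisy Data Driven by Smooth Expanding Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the homogenized diffusion coefficient of a deterministic fast/slow system can be estimated from $N$ observations of the slow variable, in Gaussian white noise of standard deviation $N^{-\beta}$. The slow variable is the rescaled sum of an unknown scalar function along a hidden orbit of an unknown expanding map of a torus. The map and the function range over a closed, $C^\infty$-bounded class which satisfies observability and nondegeneracy conditions and allows the amplitude of the function to vary. For $0\le\beta<1/2$ the minimax error is $N^{-1/4-\beta/2+o(1)}$, as for Brownian motion. For $\beta>1/2$ it is the square of this expression, $N^{-1/2-\beta+o(1)}$. The optimal exponent therefore jumps from $1/2$ to $1$ when the noise falls below the size of one step of the slow variable. The faster rate is attained by constrained least squares, and its proof rests on a quantitative rigidity result for expanding maps.

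## I. Introduction

Diffusion models in molecular dynamics and in atmosphere/ocean science often stand in for motion that is deterministic and chaotic on a short time scale. Their coefficients must be fitted to measurements, which also contain error. At high frequencies the data then depart from the model for two reasons, and one has to decide whether these frequencies are a nuisance or a source of information.

The effect of observation error on an Itô process is well understood. For errors of fixed size the integrated volatility can be estimated at rate $N^{-1/4}$ and no faster [2], [3]. As the errors shrink, the rate improves continuously to $N^{-1/2}$ and then stays there [2]. Dependent errors of unknown size are treated in [4].

Estimation for fast/slow systems has developed in parallel, through subsampling [5], filtering [6] and related methods. Noisy observations are considered in [7]. Chaotic fast variables, for which homogenization is known to hold [8], appear in the numerical studies [9], [10]. These methods rely on the convergence of the slow variable to a diffusion, and make no use of determinism.

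Sykulski, Olhede and Pavliotis [1] stressed the similarity of the two problems. They introduced the *multiscale ratio*, the share of the observed energy at each frequency that is due to the signal. They closed by asking about fast/slow systems, and about the joint effect of multiscale structure and observation error. We show that for deterministic fast motion this joint effect includes a discontinuity in the optimal rate.

Let $T$ be an expanding map of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, so that $|DT(x)u|\ge\lambda|u|$ with $\lambda>1$. Let $\mu$ be its absolutely continuous invariant probability measure, and let $v:\mathbb T^d\to\mathbb R$ satisfy $\mu(v)=0$. We call $\theta=(T,v)$ a *system*, and write $S_nf=\sum_{j<n}f\circ T^j$. The model is
$$
z_{j+1}=T(z_j),\qquad X_{t_{j+1}}=X_{t_j}+N^{-1/2}v(z_j),\qquad Y_{t_j}=X_{t_j}+\varepsilon_{t_j}, \tag{1}
$$
with $t_j=j/N$, $0\le j\le N$, $X_0=0$ and $z_0\sim\mu$. The errors are independent $N(0,\sigma^2)$ variables, independent of $z_0$. Only $Y$ is observed. As $N\to\infty$, $X$ converges to a Brownian motion with integrated volatility
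$$
D(\theta)=\lim_{n\to\infty}n^{-1}\operatorname{var}_\mu(S_nv),
$$
and this is the quantity to be estimated.

Under the smoothness, observability and nondegeneracy assumptions of Section II-B, and up to factors $N^{o(1)}$, the optimal error for $\sigma=N^{-\beta}$ is
$$
(\sigma/\sqrt N)^{1/2}\quad\text{if }0\le\beta<\tfrac12,\qquad\qquad \sigma/\sqrt N\quad\text{if }\beta>\tfrac12 .
$$
The first exponent cannot be improved even if $T$ is known and $v$ is known up to a constant factor. The second is attained with both unknown, and cannot be improved even if the whole hidden orbit is revealed as well.

For a known map, $D$ can be computed to very high accuracy [11], [12]. Statistical work on noisy chaos has addressed recovery of the orbit [13], consistency of maximum likelihood [14], and a threshold effect in estimating the orbit of a known map [15]. We are not aware of an earlier minimax rate for $D$ in model (1).

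Our proofs adapt three existing ideas. Sums along pairs of inverse branches are the temporal distance functions used by Dolgopyat [16]. Gogolev and Rodriguez Hertz [17] used such functions to prove that conjugacies are smooth, and Proposition 1 is a version of their argument that needs only approximate matching in probability. The lower bound splits a smooth component off a density, as in [18].

Section II presents the estimator and the results. Section III gives examples and Section IV concludes. The proofs are in the appendices.

## II. Estimation Methods

We measure the data in units of one step. With $\eta=\sigma\sqrt N$,
$$
U_j=\sqrt N\,Y_{t_j}=S_jv(z_0)+\eta\,\xi_j,\qquad 0\le j\le N,
$$
where $\xi$ is a standard Gaussian vector. The minimax error over a class $\mathcal F$ of systems is
$$
\mathcal R_N(\mathcal F)=\inf_{\widehat D}\sup_{\theta\in\mathcal F}\mathrm E_\theta|\widehat D-D(\theta)| .
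$$

### A. Fourier Domain Properties

The following calculation motivates the results and is not used in their proofs. The increments of $U$ have a spectrum close to $D+\eta^2|2\sin\pi f|^2$ at low frequencies $f$. The multiscale ratio of [1] is
$$
\frac{D}{D+\eta^2|2\sin\pi f|^2}.
$$
For large $\eta$, about $N/\eta$ Fourier frequencies have a ratio of order one. Averaging over them gives the error $(\eta/N)^{1/2}$.

Suppose instead that we can subtract a fitted trajectory, leaving a misfit with diffusion coefficient $\delta^2$. At the lowest frequency $f=1/N$, the multiscale ratio of the misfit is of order one as soon as $\delta\ge\eta/N$. This suggests that errors as small as $\eta/N$ can be detected. Smaller ones cannot. Call $\{(T,av):1\le a\le a_0\}$ a *segment* if $a_0>1$ and $D(T,v)>0$.

**Lemma 1 (The Bound for a Known Orbit).** *If $\mathcal F$ contains a segment and $0<\eta\le\sqrt N$, then $\mathcal R_N(\mathcal F)\ge c\,\eta/N$, even if $z_0$ is observed.*

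*Proof.* The Kullback–Leibler divergence between the laws of $(z_0,U)$ at $a=1$ and $a=1+\delta$ is $\delta^2\sum_j\mathrm E(S_jv)^2/(2\eta^2)\le C\delta^2N^2/\eta^2$. The values of $D$ differ by at least $2\delta D(T,v)$. Take $\delta$ to be a small multiple of $\eta/N$ and use Le Cam's two-point bound. ∎

If the errors were added to the increments, the same proof would give the larger bound $c\,\eta/\sqrt N$ for $\eta\le1$. The rate $\eta/N$ thus depends on the zero of the differenced noise spectrum at $f=0$.

### B. Multiscale Modelling

For an integer $s\ge1$, $C^s$ denotes the functions with Lipschitz derivatives of order $s-1$, and $\|\cdot\|_s$ is the corresponding norm. We use two conditions.

**(O) Observability.** The delay map $\Phi=(v,v\circ T,\dots,v\circ T^{m-1})$ is an immersion, and $\Phi(x)=\Phi(x')$ implies $T^mx=T^mx'$.

This is the form that delay reconstruction takes for non-invertible maps [19]. Next, to a backward orbit $\mathbf x=(x_{-1},x_{-2},\dots)$ of a point $x$ we attach the covector
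$$
\omega(\mathbf x)=\sum_{n\ge1}Dv(x_{-n})\,[DT^n(x_{-n})]^{-1}.
$$

**(N) Nondegeneracy.** Some point has backward orbits $\mathbf x^0,\dots,\mathbf x^d$ for which the $d$ covectors $\omega(\mathbf x^i)-\omega(\mathbf x^0)$ are linearly independent.

Condition (N) implies $D>0$, and for $d=1$ it is equivalent to $D>0$; see Section III.

**Definition (Admissible Class).** A set of systems is *admissible of order* $s\ge3$ if it is bounded in $C^s$ and closed in $C^1$, its members share the constants $\lambda$ and $m$, and each of them satisfies (O) and (N).

An admissible class is compact in $C^1$. No parametric form is imposed on $T$ or $v$.

### C. Estimation of the Diffusion Coefficient

**Definition (The Trajectory Estimator).** Let $(\widehat\theta,\widehat z_0)\in\mathcal F\times\mathbb T^d$ minimize
$$
\sum_{j=0}^N(U_j-\widehat S_j)^2\quad\text{subject to}\quad\max_j|U_j-\widehat S_j|\le(\log N)^{-1/4},\qquad \widehat S_j=\sum_{i<j}\widehat v(\widehat T^i\widehat z_0).
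$$
Set $\widehat D=D(\widehat\theta)$, or $\widehat D=0$ if the constraint cannot be met.

A measurable minimizer exists by compactness. The estimator uses the class $\mathcal F$ but not the noise level.

**Theorem 1 (Estimation Below the Threshold).** *Let $B>0$ and $0<\kappa\le1/2$, and let $\mathcal F$ be admissible of order $s\ge2+8d(B+4)/\kappa$. For all large $N$ and all $N^{-B}\le\eta\le1/\log N$,*
$$
\sup_{\theta\in\mathcal F}\mathrm E_\theta|\widehat D-D(\theta)|\le C\,N^{\kappa}\,\frac{\eta}{N}.
$$

*Proof.* See Appendix A.

**Theorem 2 (Estimation Above the Threshold).** *Let $\mathcal F$ be admissible of order $s\ge3$ and contain a segment. For all large $N$ and all $(\log N)^{13}\le\eta\le\sqrt N$,*
$$
\frac{c}{(\log N)^{13}}\Big(\frac\eta N\Big)^{1/2}\le\mathcal R_N(\mathcal F)\le C\Big(\frac\eta N\Big)^{1/2}.
$$
*The lower bound holds for the segment alone.*

*Proof.* See Appendix B.

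Combining the theorems with Lemma 1 gives the transition.

**Corollary 1 (The Jump in the Rate).** *Let $\mathcal F$ be admissible of every order and contain a segment. If $\sigma=N^{-\beta}$, then*
$$
\lim_{N\to\infty}\frac{-\log\mathcal R_N(\mathcal F)}{\log N}=
\begin{cases}\tfrac14+\tfrac\beta2,&0\le\beta<\tfrac12,\\[2pt] \tfrac12+\beta,&\beta>\tfrac12.\end{cases}
$$

### D. The Method in the Time Domain

When $\eta$ is small, the constraint forces the fitted orbit to follow the true one through a continuous map that intertwines the two dynamics. This alone does not identify $D$. Such a map need not carry one absolutely continuous invariant measure to the other, and time averages estimate these measures only to order $N^{-1/2}$.

Least squares gives more, because it makes long sums agree. Certain differences of long sums are smooth local coordinates in both systems. Their agreement forces the intertwining map to be very close to a smooth one, and a smooth one preserves $D$.

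When $\eta$ is large, the fast orbit stays uncertain given the data. This uncertainty acts on the slow variable like an independent Gaussian random walk, and the Brownian lower bound reappears.

### E. Correlated Errors

Appendix A uses only that $\xi$ is independent of $z_0$ and that
$$
\mathrm E\,e^{\langle a,\xi\rangle}\le e^{|a|^2/2}\quad\text{for all }a\in\mathbb R^{N+1}. \tag{2}
$$
Theorem 1 therefore covers Gaussian moving average errors with unknown coefficients, with $\sigma^2$ an upper bound on their spectrum. It also covers $\xi=0$. For noise-free data and a class admissible of every order, the error decays faster than every power of $N$.

## III. Examples

### A. The Doubling Map

Take $T(x)=2x$ and $v(x)=\sin2\pi x$. The variables $v(z_j)$ are uncorrelated and $D=1/2$. The data have exactly the covariance of Brownian motion plus white noise, so their expected periodogram shows no sign of determinism.

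Condition (O) holds with $m=2$. Indeed, $\cos2\pi x$ and $\cos4\pi x$ have no common zero. If $\Phi(x)=\Phi(x')$ with $x\ne x'$, then $x'=\frac12-x$ and $\sin4\pi x=0$, so $2x=2x'$ modulo one. Condition (N) follows from the next subsection.

### B. General Expanding Maps

If $D=0$, then $v=u\circ T-u$ with $u$ continuously differentiable, by (4) below. Then $\omega(\mathbf x)=Du(x)$ for every backward orbit, and (N) fails.

Conversely, let $d=1$ and suppose (N) fails. Then $\omega$ is a continuous one-form on the circle with $T^*\omega-\omega=dv$. Integration gives $(\deg T-1)\int\omega=0$, so $\omega=du$ and $D=0$.

In any dimension (N) is open in $C^1$. If (O) holds with $m$, it holds nearby with $2m$: the first $m$ delays force $T^mx$ and $T^mx'$ to be close, and the next $m$ force them to coincide, by local injectivity. So start from any $C^\infty$ system satisfying (O) and (N). Take the systems in a small closed $C^1$ ball around it whose $C^s$ norms are at most twice its own, for every $s$. Corollary 1 applies to this infinite-dimensional class.

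## IV. Conclusions

For the smooth expanding systems studied here, the value of high frequency data changes abruptly with the size of the observation error. If the error exceeds one step by a power of $N$, the rate is that of the limiting diffusion. If it is smaller than one step by a power of $N$, fitting the unknown fast dynamics doubles the exponent. Several questions are left open.

- Locate the transition inside the window $1/\log N<\eta<(\log N)^{13}$, and find the exact exponent at a fixed finite smoothness.
- Find an efficient algorithm with the accuracy of Theorem 1. Our optimization problem is not convex, and we make no claim about its cost.
- Treat invertible fast dynamics, and slow variables that act on the fast ones.

## Appendix A. Proof of Theorem 1

Throughout, $N$ is large and constants are uniform over $\mathcal F$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $\mathrm{negl}$ for such a quantity.

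### A.1 Standard Facts

Let $\rho$ be the density of $\mu$, and put $p_n(x)=\rho(x)/(\rho(T^nx)|\det DT^n(x)|)$. The orbit read backwards is a Markov chain, with $n$-step transition operator $P^nf(y)=\sum_{T^nx=y}p_n(x)f(x)$.

We use the following classical properties [20, Ch. 2]. Their constants depend only on $d$, $s$, $\lambda$ and $\|T\|_s$. The density $\rho$ is bounded above and below. On a ball of radius at most $1/4$, an inverse branch $a$ of $T^n$ has derivatives of orders $1,\dots,s$ bounded by $C\lambda^{-n}$, and $\log p_n\circ a$ has Lipschitz constant at most $C$. For some $\vartheta<1$,
$$
\|P^nf-\mu(f)\|_r\le C\vartheta^n\|f\|_r,\qquad1\le r\le s-2. \tag{3}
$$
With $u=\sum_{n\ge1}(P^nf-\mu(f))$, it follows that
$$
f-\mu(f)=g+u\circ T-u,\qquad Pg=0,\qquad D(T,f)=\mu(g^2), \tag{4}
$$
and $\|g\|_{s-2}+\|u\|_{s-2}\le C\|f\|_s$. The variables $g\circ T^j$ are bounded reverse martingale differences. Also, $f\mapsto D(T,f)^{1/2}$ is a seminorm.

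We also use four general inequalities.

- For independent variables $\Gamma_i$ with independent copies $\Gamma_i'$, Esseen's inequality [21] states that
$$\mathbb P\Big(\Big|\sum_i\Gamma_i\Big|\le t\Big)\le C\Big(\sum_i\mathrm E\min\{(\Gamma_i-\Gamma_i')^2/t^2,1\}\Big)^{-1/2}.$$
- If $|f|\le\delta$ on an $r$-dense subset of $\mathbb T^d$ and $r$ is small, the sampling inequality [22] states that $\|f\|_\infty\le C(\delta+r^s\|f\|_s)$.
- On bounded subsets of $C^r$, interpolation gives $\|f\|_1\le C\|f\|_\infty^{1-1/r}$ and $\|f\|_\infty\le C\|f\|_{L^2}^{1-d/(2r+d)}$.
- A bounded subset of $C^s$ has a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-d/s})$ elements (Kolmogorov–Tikhomirov).

### A.2 Resampling the Orbit

Let $k=\lceil\log^2N\rceil$ and $\ell=2k$. Partition the torus into cubes of side $\gamma=1/\lceil\exp(\log^{3/2}N)\rceil$, and let $Q(x)$ be the cube containing $x$. Bound the indicator of a cube above and below by functions with Lipschitz constant $O(\gamma^{-2})$. Then (3) gives
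$$
P^n1_Q=\mu(Q)(1+\mathrm{negl})\qquad\text{uniformly, for }n\ge k/2. \tag{5}
$$
This remains true if a boundary layer of width $\gamma^2$ is removed from $Q$.

Draw independent *anchors* $w_0,w_1,\dots$ from $\mu$. Given the anchors, draw points $x_i$ independently. The point $x_i$ is chosen from $Q(w_i)\cap T^{-\ell}\{w_{i+1}\}$ with probability proportional to $p_\ell$. We call $(x_i,Tx_i,\dots,T^{\ell-1}x_i)$ the $i$th *window*, and write $(\widetilde z_j)$ for the concatenation of the windows. Collections of windows that share no anchor are independent.

**Lemma 2 (Coupling).** *The orbit and the windows can be coupled so that $\max_{j<N}|z_j-\widetilde z_j|\le C\gamma$ except with negligible probability. The law of $x_0$ has density $1+\mathrm{negl}$ with respect to $\mu$.*

*Proof.* Let $n=\lceil N/\ell\rceil$, set $z_{n\ell}=w_n$, and work backwards. Given $w_{i+1}$ and all later variables, the probability that $x_i$ is a specified preimage $x$ equals
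$$
p_\ell(x)\,\mu(Q(x))/P^\ell1_{Q(x)}(w_{i+1})=p_\ell(x)(1+\mathrm{negl}).
$$
This proves the second claim.

Suppose $|z_{(i+1)\ell}-w_{i+1}|\le2\sqrt d\,\gamma$. The true backward chain chooses the same inverse branch with probability $p_\ell(x)(1+O(\gamma))$, so the two choices can be made equal except with negligible probability. The branch contracts and $|x_i-w_i|\le\sqrt d\,\gamma$. Hence $|z_{i\ell}-w_i|\le2\sqrt d\,\gamma$, and the induction continues. ∎

Let $x_0'$ be a copy of $x_0$ that is conditionally independent given the anchors, and define
$$
\Xi(f)=S_\ell f(x_0)-S_\ell f(x_0').
$$
This is the change in a window sum when the window is redrawn.

For inverse branches $a_0,\dots,a_d$ of $T^k$ on a ball, put
$$
\Delta_if=S_kf\circ a_i-S_kf\circ a_0,\qquad\Delta f=(\Delta_1f,\dots,\Delta_df).
$$
Since the branches contract, $\Delta f$ inherits Hölder and $C^s$ bounds from $f$, uniformly in $k$.

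The derivative of $S_kv\circ a_i$ is a partial sum of the series defining $\omega$, and its terms beyond $n_0$ contribute $O(\lambda^{-n_0})$. Condition (N) therefore provides $n_0$, a small ball $V$, and inverse branches $\alpha_0,\dots,\alpha_d$ of $T^{n_0}$ on the tripled ball $3V$, with the following property.

**(N′)** Whenever each $a_i$ begins with $\alpha_i$, the derivative of $\Delta v$ on $3V$ stays close to one invertible matrix. Consequently $\Delta v$ is a diffeomorphism onto its image, with bounded $C^s$ norms in both directions.

Only $n_0$ terms are involved. So (N′) also holds, with the corresponding branches, for $C^s$-bounded pairs in a $C^1$ neighbourhood of $(T,v)$. Compactness makes the constants uniform. The same statements hold for $v^\sharp=v\circ T^m$, because replacing $v$ by $v^\sharp$ adds the same covector $D(S_mv)(x)$ to every $\omega(\mathbf x)$.

**Lemma 3 (From Window Sums to Local Coordinates).** *Let $\psi:\mathbb R\to[0,2]$ be even, with $\sqrt\psi$ subadditive and with Lipschitz constant at most a fixed power of $N$. Let $f$ belong to a bounded set of Hölder functions. There are branches $a_i$ beginning with $\alpha_i$ such that*
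$$
\sum_{i=1}^d\int_V\!\int_V\psi\big(\Delta_if(y)-\Delta_if(y')\big)\,dy\,dy'\le C\,\mathrm E\,\psi(\Xi(f))+\mathrm{negl}.
$$

*Proof.* For each cube and endpoint, choose the best of the finitely many values of $x_0'$. By Lemma 2 this gives a function $G$ with
$$
\int\psi\big(S_\ell f(x)-G(Q(x),T^\ell x)\big)\,d\mu(x)\le2\,\mathrm E\,\psi(\Xi(f)). \tag{6}
$$

Draw $w\sim\mu$. Draw $y,y'$ independently from $V\cap T^{-k}\{w\}$, with probabilities proportional to $p_k$. Independently, draw a cube $Q$ with probability $\mu(Q)$. Finally draw $a_i$ from the branches that begin with $\alpha_i$ and map $V$ into $Q$, with probability proportional to the value of $p_k\circ a_i$ at the centre of $V$. By (5) these weights have total at least $c\mu(Q)$.

By the Lipschitz bound on $\log p_k\circ a_i$, each of the points $a_i(y)$, $a_i(y')$ has law at most $C\mu$. All of them lie in $Q$ and are sent to $w$ by $T^\ell$, so they share one value of $G$. Moreover,
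$$
\Delta_if(y)-\Delta_if(y')=S_\ell f(a_iy)-S_\ell f(a_0y)-S_\ell f(a_iy')+S_\ell f(a_0y').
$$
Subadditivity and (6) give $\mathrm E\,\psi(\Delta_if(y)-\Delta_if(y'))\le C\,\mathrm E\,\psi(\Xi(f))$.

The integrand is Hölder in $(y,y')$ with polynomially bounded constant. By (3) and Lipschitz approximation, the expectation over $y,y'$ may be replaced, with negligible error, by integration against two independent copies of $\mu$ conditioned on $V$. Sum over $i$ and choose the best realization of the branches. ∎

### A.3 Comparison of Two Systems

**Lemma 4 (Common Coordinates).** *For each $r>0$ there are $c_1,C_1>0$ with the following property. Let $\theta,\widehat\theta\in\mathcal F$ have orbits satisfying $|v(z_j)-\widehat v(\widehat z_j)|\le c_1$ for $j<N$. Suppose that $N\ge1/c_1$ and that $\{z_j:j\le N/2\}$ is $c_1$-dense. Then there is a system $\theta'=(T',v')$ such that*
$$
\|\theta'\|_s\le C_1,\qquad\|\theta'-(T,v^\sharp)\|_1\le r, \tag{7}
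$$
*and $D(\theta')=D(\widehat\theta)$. It has an orbit with $|z_j'-z_j|\le r$ and $v'(z_j')=\widehat v(\widehat z_{j+m})$ for $0\le j\le N-m$.*

*Proof.* Otherwise there are counterexamples $\theta_i,\widehat\theta_i$ with $c_1=1/i$ and $C_1=i$. Pass to $C^1$ limits $\theta,\widehat\theta\in\mathcal F$.

By density of the orbits and compactness, for each $x$ there is $\widehat x$ with $v(T^jx)=\widehat v(\widehat T^j\widehat x)$ for all $j\ge0$. By (O), the point $H(x)=\widehat T^m\widehat x$ is the same for all solutions of $\widehat\Phi(\widehat x)=\Phi(x)$. The map $H$ has a closed graph, so it is continuous. It satisfies
$$
H\circ T=\widehat T\circ H,\qquad\widehat\Phi\circ H=\Phi\circ T^m.
$$
Both $\widehat\Phi$ and $\Phi\circ T^m$ are $C^s$ immersions, so $H$ is a $C^s$ local diffeomorphism.

Along the counterexamples, every limit of pairs $(z_j,\widehat z_j)$ with $j\le N-m$ solves $\Phi(x)=\widehat\Phi(\widehat x)$. Hence $\max_{j\le N-m}|\widehat z_{j+m}-H(z_j)|\to0$.

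Let $T_i'(x)$ be the $H$-preimage of $\widehat T_i(Hx)$ nearest to $Tx$, and let $v_i'=\widehat v_i\circ H$. Let $z_j'$ be the $H$-preimage of $\widehat z_{j+m}$ nearest to $z_j$. For large $i$ this is an orbit of $T_i'$. The pairs $(T_i',v_i')$ are bounded in $C^s$ and converge in $C^1$ to $(T,v^\sharp)$. The map $H$ sends the absolutely continuous invariant measure of $T_i'$ to that of $\widehat T_i$, so the diffusion coefficients agree. Thus the conclusion holds for large $i$, a contradiction. ∎

Fix $r$ small, and let $\theta'$ satisfy (7). Using local inverses of $T'$, the operation $h\mapsto T'^{-1}\circ h\circ T$ is a contraction on continuous maps near the identity. Its fixed point satisfies
$$
h\circ T=T'\circ h,\qquad\|h-\mathrm{id}\|_\infty\le Cr,
$$
and is a Lipschitz function of $T'$ in the uniform norm. It is also uniformly Hölder. Indeed, the orbits of $x,x'$ stay close for $c\log(1/|x-x'|)$ steps, hence so do the $T'$-orbits of $h(x),h(x')$, and $T'$ expands. We take $r$ small enough that (N′) holds for $\theta'$ and $h(V)\subset2V$, where $V$ is the ball associated with $v^\sharp$. Define the *misfit*
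$$
f_{\theta'}=v'\circ h-v^\sharp .
$$
From now on $\nu=\kappa/4$, so that $s\ge2+2d(B+4)/\nu$.

**Proposition 1 (Quantitative Rigidity).** *Let $\theta'$ satisfy (7), and let $N^{-B-1}\le\delta\le N^{-1/2}$. If*
$$
\mathrm E\min\{\Xi(f_{\theta'})^2/\delta^2,1\}\le N^{-\nu}, \tag{8}
$$
*then $|D(\theta')-D(\theta)|\le N^\nu\delta$.*

*Proof.* *Step 1: $h$ is close to a smooth map on most of $V$.* Apply Lemma 3 with $\psi(u)=\min\{u^2/\delta^2,1\}$, and fix a good value of $y'$. We have $\Delta(v'\circ h)=(\Delta'v')\circ h$, where $\Delta'$ uses the corresponding branches of $T'$. So there is $e\in\mathbb R^d$ such that
$$
|(\Delta'v')(hy)-\Delta v^\sharp(y)-e|\le C\delta
$$
on $V$, outside a set of measure $CN^{-\nu}$. By Hölder continuity the left side is $o(1)$ on all of $V$.

By (N′), $F_0=(\Delta'v')^{-1}\circ(\Delta v^\sharp+e)$ is well defined on $V$ and bounded in $C^s$, and $DF_0$ has bounded inverse. The difference $F_0-h$ is $o(1)$ everywhere, and is $O(\delta)$ outside the exceptional set.

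*Step 2: extension to the torus.* Cover the torus by finitely many balls of radius $1/4$. For a fixed large $n_1$, the $i$th ball has an inverse branch $b_i$ of $T^{n_1}$ with image in $V$. Since $h=T'^{n_1}\circ h\circ b_i$, the map $F_i=T'^{n_1}\circ F_0\circ b_i$ has the same properties on that ball as $F_0$ has on $V$.

Glue the small vector fields $F_i-\mathrm{id}$ with a fixed partition of unity. This gives a $C^s$-bounded map $F$ such that $F-h$ is $o(1)$ everywhere, and is $O(\delta)$ outside a set of measure $CN^{-\nu}$. By interpolation, $F-F_i$ is $o(1)$ in $C^1$. Thus $F$ is a local diffeomorphism homotopic to the identity. It is therefore a diffeomorphism, and $F^{-1}$ is bounded in $C^s$.

*Step 3: removal of the exceptional set.* The function $T'\circ F-F\circ T$ is bounded in $C^s$ and is $O(\delta)$ on a $CN^{-\nu/d}$-dense set. Since $N^{-\nu s/d}\le\delta$, the sampling inequality shows that it is $O(\delta)$ everywhere. If $\lambda'>1$ is the expansion constant of $T'$, then
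$$
\lambda'|F(x)-h(x)|\le|T'F(x)-T'h(x)|\le|F(Tx)-h(Tx)|+C\delta.
$$
Taking suprema gives $\|F-h\|_\infty\le C\delta$.

*Step 4: the change of map.* Put $\widetilde T=F^{-1}\circ T'\circ F$ and $\widetilde v=v'\circ F$, so that $D(\theta')=D(\widetilde T,\widetilde v)$. Step 3 and interpolation give $\|\widetilde T-T\|_1\le C\delta^{1-1/s}=:\delta_1$.

Let $\mathcal L\phi(y)=\sum_{Tx=y}\phi(x)/|\det DT(x)|$, and define $\widetilde{\mathcal L}$ likewise. Comparing branches gives $\|(\mathcal L-\widetilde{\mathcal L})\phi\|_\infty\le C\delta_1\|\phi\|_1$. The powers of both operators are bounded in $\|\cdot\|_\infty$ and in $\|\cdot\|_1$, so telescoping yields $\|(\mathcal L^n-\widetilde{\mathcal L}^n)\phi\|_\infty\le Cn\delta_1\|\phi\|_1$.

Since $\rho=\mathcal L^\ell1+\mathrm{negl}$, the two invariant densities differ by $O(\ell\delta_1)$. So do the autocovariances of $\widetilde v$ at lags up to $\ell$. The remaining lags are negligible by (3). Hence
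$$
|D(\widetilde T,\widetilde v)-D(T,\widetilde v)|\le C\ell^2\delta^{1-1/s}. \tag{9}
$$

*Step 5: the change of function.* Apply (4) to $\widetilde v-v^\sharp$, obtaining $g$ and $u$. The function $\widetilde v-v^\sharp$ is within $C\delta$ of $f_{\theta'}$, and $\Xi(u\circ T-u)=O(\gamma)$. Therefore (8) gives
$$
\mathrm E\,\Xi(g)^2\le C\ell^2\delta^2+C\ell^2N^{-\nu}\|g\|_\infty^2 . \tag{10}
$$

For a lower bound, let $x\sim\mu$. Orthogonality of martingale differences gives $\mathrm E[S_\ell g\cdot g\circ T^k]=\mu(g^2)$. The conditional mean of $g\circ T^k$ given $(Q(x),T^\ell x)$ is $P^k(gP^k1_Q)/P^\ell1_Q$, which is negligible by (5) and $Pg=0$. By Cauchy–Schwarz, the mean conditional variance of $S_\ell g$ is at least $\mu(g^2)-\mathrm{negl}$. By Lemma 2,
$$
\mathrm E\,\Xi(g)^2\ge\mu(g^2)-\mathrm{negl}.
$$

If $\mu(g^2)\ge\delta^2$, interpolation in $C^{s-2}$ gives $\|g\|_\infty^2\le CN^{\nu/2}\mu(g^2)$, and the last term of (10) can be absorbed. In all cases $\mu(g^2)\le C\ell^2\delta^2$. The seminorm property now gives $|D(T,\widetilde v)-D(T,v^\sharp)|\le C\ell\delta$.

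Finally, $D(T,v^\sharp)=D(\theta)$ and $\delta^{-1/s}\le N^{\nu/2}$. Together with (9), this proves the proposition. ∎

### A.4 The Least Squares Fit

Since $D$ is bounded on $\mathcal F$, we may discard events of negligible probability.

*The residual is small.* By (2) and $\eta\le1/\log N$, we may assume that the true pair $(\theta,z_0)$ satisfies the constraint. Then $R_j=\widehat S_j-S_jv(z_0)$ satisfies $|R_j|\le2(\log N)^{-1/4}$. By Lemma 2 and independence of the anchors, we may assume that the first half of the orbit is $c_1$-dense. Lemma 4 then supplies $\theta'$ and $(z_j')$.

The $T'$-orbits $z_j'$ and $h(z_j)$ stay within $Cr$ of each other up to time $N-m$. By expansion their distance is negligible for $j\le N-m-\ell$. For these $j$,
$$
R_{m+j}=R_m+S_jf_{\theta'}(z_0)+\mathrm{negl}. \tag{11}
$$

Let $\mathcal G$ be the set of all misfits allowed by (7). It is not random, and it is bounded in a Hölder norm. Since $f_{\theta'}$ is Lipschitz in $\theta'$ for the uniform norm, $\mathcal G$ has an $\eta N^{-4}$-net $\mathcal G_0\subset\mathcal G$ with at most $\exp(N^\nu)$ elements.

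By (11), $R$ is determined up to a negligible error by $f_{\theta'}$ and $O(\ell)$ bounded coordinates. Given the orbit, $R$ thus lies within Euclidean distance $\eta N^{-2}$ of a fixed set of at most $\exp(2N^\nu)$ vectors. By (2) and a union bound, we may assume that $\langle\xi,a\rangle\le CN^{\nu/2}|a|$ for all vectors $a$ in this set, and that $|\xi|\le N$. The least squares inequality $|R|^2\le2\eta\langle\xi,R\rangle$ then gives
$$
|R|^2\le C\eta^2N^\nu. \tag{12}
$$

*A fluctuating misfit leaves a large residual.* Put
$$
t=\eta N^{-1/2+\nu},\qquad L=\lceil N^{1-2\nu}\rceil,\qquad\iota(f)=\mathrm E\min\{\Xi(f)^2/t^2,1\}.
$$
Fix $f\in\mathcal G_0$ with $L\iota(f)\ge C_2$, where $C_2$ is a large constant. Consider the sum of $f$ over $L$ consecutive windows.

Given the anchors, Esseen's inequality applies to this sum. The terms on its right side are one-dependent functions of the anchors, with values in $[0,1]$ and mean $\iota(f)$. By Chebyshev's inequality their total is below $L\iota(f)/2$ with probability at most $12/C_2$. For large $C_2$, the sum of $f$ therefore lies in $[-t,t]$ with probability at most $1/8$.

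Divide the windows covered by (11) into groups of $2L$, separated by single unused windows. The groups are independent, and there are at least $cN^{2\nu}/\ell$ of them. In each group consider the $L$ runs of $L$ windows that start in its first half. Call the group *good* if at least $L/2$ of these runs have sums outside $[-t,t]$. By Markov's inequality a group is good with probability at least $3/4$.

By Hoeffding's inequality, at least half the groups are good except with probability $\exp(-cN^{2\nu}/\ell)$. A union bound lets us assume this for all such $f\in\mathcal G_0$.

Suppose that the net point nearest to $f_{\theta'}$ is one of these functions. By (11) and Lemma 2, each counted run gives two coordinates of $R$ that differ by at least $t/2$. The pairs of coordinates are disjoint. Hence
$$
|R|^2\ge c\,(N/\ell)\,t^2=c\,\eta^2N^{2\nu}/\ell,
$$
which contradicts (12). The nearest net point thus has $\iota<C_2/L$. Passing to $f_{\theta'}$ changes $\iota$ by $O(\ell\eta N^{-4}/t)$, so $\iota(f_{\theta'})\le2C_2/L$.

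*Conclusion.* Take $\delta=\eta N^{-1+3\nu}\le t$. The left side of (8) is at most $(t/\delta)^2\iota(f_{\theta'})\le CN^{-2\nu}$. Proposition 1 gives
$$
|\widehat D-D(\theta)|=|D(\theta')-D(\theta)|\le\eta N^{-1+4\nu}=N^\kappa\eta/N. \qquad∎
$$

## Appendix B. Proof of Theorem 2

### B.1 The Upper Bound

A standard pre-averaging construction suffices. Let $M=\lceil\eta\rceil\ge\ell$, let $\overline U_j$ be the average of $U_j,\dots,U_{j+M-1}$, and put
$$
A_j=\big[(\overline U_{j+3M}-\overline U_j)^2-(\overline U_{j+2M}-\overline U_j)^2\big]/M.
$$
By (3), $\mathrm E(S_nv)^2-Dn$ converges exponentially fast to a constant. For $n\ge2M$,
$$
\mathrm E(\overline U_{j+n}-\overline U_j)^2=\frac1{M^2}\sum_{0\le i,i'<M}\big[\mathrm E(S_{n+i-i'}v)^2-\mathrm E(S_{|i-i'|}v)^2\big]+\frac{2\eta^2}M .
$$
Hence $\mathrm EA_j=D+\mathrm{negl}$. By (4) and Burkholder's inequality, $\mathrm EA_j^2\le C$. For distinct multiples $j$ of $8M$, the covariances of the $A_j$ are negligible by Lemma 2. Their average therefore has mean square error at most $CM/N$.

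### B.2 The Lower Bound

We compare $(T,av)$ at $a=1$ and $a=1+\delta$, where $\delta=(\eta/N)^{1/2}(\log N)^{-13}$. It suffices to show that the total variation distance between the two laws of the data tends to zero.

*Step 1: a more informative experiment.* Group the windows into *blocks* of $\ell$ windows, each of length $b=\ell^2\asymp\log^4N$. By adding fewer than $b$ observations we may assume that $b$ divides $N$.

By Lemma 2 and the presence of Gaussian noise, replacing $v(z_j)$ by $\mathbf v_j=v(\widetilde z_j)$ changes both laws negligibly. Let $W_i$ be the sum of $\mathbf v$ over block $i$, plus an independent $N(0,N^{-6})$ variable. Put $\overline S_j=\sum_{i<\lfloor j/b\rfloor}W_i$. The added variables move the path by $O_{\mathbb P}(N^{-2})$ in Euclidean norm. So, up to $o(1)$ in total variation,
$$
U=a\overline S+a\mathsf B\mathbf v+\eta\xi,
$$
where $\mathsf B$ forms partial sums within blocks and has operator norm at most $b$.

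With independent standard Gaussian vectors $\xi^{(1)},\xi^{(2)}$, consider the observations
$$
U^{(1)}=a\overline S+\tfrac\eta2\,\xi^{(1)},\qquad U^{(2)}=a\mathbf v+\eta_2\,\xi^{(2)},\qquad\eta_2=\eta/(2b).
$$
Adding to $U^{(1)}+\mathsf BU^{(2)}$ a Gaussian vector with covariance $\frac34\eta^2I-\eta_2^2\mathsf B\mathsf B^{\top}\ge0$ reproduces $U$. It is therefore enough to treat this pair.

Replacing $a$ by $1$ in $U^{(2)}$ costs at most $C\delta\sqrt N/\eta_2=o(1)$ in total variation, and we do so. We also reveal the anchors. The joint law of $U^{(2)}$ and the anchors does not depend on $a$.

*Step 2: block sums have regular conditional densities.* Let $\phi_i$ be the characteristic function of the $i$th window sum given the anchors. Apply Lemma 3 with $f=v$ and $\psi(u)=1-\cos tu$. By (N′), for $y$ uniform on $V$, the variable $\Delta_1v(y)$ has a bounded density and a support of bounded length. The left side in Lemma 3 is consequently bounded below for $|t|\ge1$. Thus
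$$
\mathrm E\big(1-|\phi_i(t)|^2\big)\ge c,\qquad1\le|t|\le N^4. \tag{13}
$$

Now condition also on $U^{(2)}$. The windows remain independent, because the likelihood factorizes. Except with negligible probability, $\max_j|U^{(2)}_j|\le\eta_2\log N$. On this event the log-likelihood of each window varies by at most $C\ell\log N/\eta_2=o(1)$. Its conditional law then dominates half its law given the anchors alone. The new characteristic function $\phi_i^*$ therefore satisfies
$$
|\phi_i^*(t)|^2\le1-\tfrac14\big(1-|\phi_i(t)|^2\big).
$$

The right sides for alternate windows are independent. By (13), the product of their square roots over a block has expectation at most $e^{-c\ell}$. Markov's inequality and a union bound show that, with probability tending to one,
$$
\int_{1\le|t|\le N^4}|t|\prod_{i\in\text{block}}|\phi_i^*(t)|\,dt\le1\qquad\text{for every block}.
$$
For $|t|>N^4$, the added Gaussian variable makes the corresponding integral negligible. By Fourier inversion, every $W_i$ then has a conditional density $q_i$ with $|q_i'|\le1$. We work on this event.

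*Step 3: a Gaussian component.* At least half the mass of $q_i$ lies in $[-Cb,Cb]$. Hence $q_i\ge c/b$ on some interval of length $c/b$. Put $\tau=(\log N)^{-6}$ and $p=(\log N)^{-11}$. Then $q_i$ dominates $p$ times a Gaussian density of standard deviation $\tau$, centred on that interval and truncated at $\log N$ standard deviations.

We can thus generate the $W_i$ by marking the blocks independently with probability $p$. Marked blocks are drawn from the truncated Gaussians, and the others from the remainders. Removing the truncation changes the law negligibly.

Reveal the marks and the unmarked $W_i$. Let $\mathcal C$ denote everything now observed apart from $U^{(1)}$. Its law does not depend on $a$. Given $\mathcal C$,
$$
\overline S=K+\tau\mathsf A\zeta,
$$
where $K$ is known, $\zeta$ is a standard Gaussian vector indexed by the marked blocks, and $\mathsf A$ forms its partial sums.

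*Step 4: the Gaussian comparison.* Put $\Sigma=\tau^2\mathsf A\mathsf A^\top$ and $\Omega=\Sigma+\eta^2I/4$. Given $\mathcal C$, the vector $U^{(1)}$ is $N(aK,\,a^2\Sigma+\eta^2I/4)$. The eigenvalues of $\Omega^{-1}\Sigma$ lie in $[0,1]$, and play the role of the multiscale ratio. The conditional Kullback–Leibler divergence is therefore at most
$$
C\delta^2\big(K^\top\Omega^{-1}K+\operatorname{tr}\Omega^{-1}\Sigma\big)=C\delta^2\,\mathrm E\big[\overline S^{\top}\Omega^{-1}\overline S\mid\mathcal C\big]. \tag{14}
$$
We bound it through the identity
$$
\overline S^{\top}\Omega^{-1}\overline S=\min_u\big\{|u|^2+4\eta^{-2}|\overline S-\tau\mathsf Au|^2\big\}.
$$

Divide the blocks into stretches of between $\lceil\eta\rceil$ and $2\lceil\eta\rceil$ blocks. Since $p\eta\ge\log^2N$, every stretch has at least $p\eta/2$ marks except with negligible probability. Let $O_*$ be the largest oscillation of $\overline S$ over a stretch, endpoints included. By (4) and Azuma's inequality, $\mathrm EO_*^2\le C\eta b\log^2N$. This bound survives the coupling and the removal of the truncation, since the exceptional events are negligible and all moments are polynomially bounded.

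Choose $u$ to spread the increment of $\overline S$ over each stretch equally among its marked blocks. Then $\tau\mathsf Au$ agrees with $\overline S$ at the ends of the stretches, and differs from it by at most $2O_*$ elsewhere. There are at most $N/(b\eta)$ stretches, so
$$
\overline S^{\top}\Omega^{-1}\overline S\le\frac N{b\eta}\cdot\frac{2O_*^2}{\tau^2p\eta}+\frac{CNO_*^2}{\eta^2}\le\frac{CNO_*^2}{\eta^2}\,(\log N)^{19}.
$$

On a $\mathcal C$-measurable event of probability tending to one, the expectation of (14) is thus at most
$$
C\delta^2\,\frac N\eta\,(\log N)^{25}=\frac{C}{\log N}.
$$
By Pinsker's inequality the total variation distance tends to zero. The two values of $D$ differ by at least $2\delta D(T,v)$, and Le Cam's two-point bound completes the proof. ∎
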